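\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gns}{\mathrm{GNS}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
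\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Halfspaces Are the Easiest Concepts\\
to Learn Agnostically under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which concepts are the easiest to learn agnostically under the Gaussian
distribution. The Statistical Query (SQ) complexity of this task is governed by the
degree of $L^1$ polynomial approximation, so the question is an isoperimetric problem.
We solve it asymptotically: among all Boolean concepts of a given volume, in all
dimensions at once, halfspaces minimize the degree up to a factor $1+o(1)$.
In particular, every balanced concept needs degree $(\pi/4-o(1))/\eps^2$ for error $\eps$,
where the $o(1)$ depends on $\eps$ alone. The previous general bound was $\Omega(1/\eps)$.
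As consequences, we obtain an SQ lower bound of $n^{\Omega(1/\eps^2)}$ for the rotations
of an arbitrary balanced concept, a stronger inequality between $L^1$ approximation and
noise sensitivity, and an $L^1$ version of Bourgain's junta theorem with the optimal
threshold. For real-valued concepts, we show that rectifying an arbitrary function of
bounded density is at least as costly as a single ReLU, up to logarithmic factors.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

An agnostic learner~\cite{KSS94} for a class $\mathcal C$ receives examples $(\bx,y)$
with arbitrary labels. It must find a hypothesis of error at most $\opt+\eps$, where
$\opt$ is the error of the best concept in $\mathcal C$. When $\bx$ is drawn from the
standard Gaussian $\cN_n$, the cost of this task is controlled by one quantity.

\begin{definition}[$L^1$ Error and Degree]
For $f:\R^m\to\R$, let $\err_d(f)$ be the minimum of
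$\|f-p\|_1=\E_{\bx\sim\cN_m}[|f(\bx)-p(\bx)|]$ over polynomials $p$ of degree at most $d$.
Let $\deg_\eps(f)$ be the least $d$ with $\err_d(f)\le\eps$.
\end{definition}

If every concept in $\mathcal C$ has $\deg_\eps(f)\le d$, then $L^1$ regression learns
$\mathcal C$ in time $n^{O(d)}\mathrm{poly}(1/\eps)$~\cite{KKMS08}. Diakonikolas, Kane,
Pittas and Zarifis~\cite{DKPZ21} proved a converse: a Statistical Query (SQ) algorithm
needs complexity $n^{\Omega(d)}$ already for the rotated copies of a single concept of
degree $d$. Thus each concept has its own exponent of hardness, and concepts can be
ranked by it.

This exponent has been estimated for specific families. It is $\Theta(1/\eps^2)$ for
halfspaces~\cite{Gan08,DKN10} and $\tilde\Theta(k^2/\eps^2)$ for the hardest degree-$k$
polynomial threshold functions~\cite{DKPZ21,PSW26}. Lower bounds of this kind look for
hard concepts. Here we look at the other end of the ranking.
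\begin{center}
{\em Is any concept easier to learn agnostically than a halfspace?}
\end{center}
Equivalently, how close can a degree-$d$ polynomial of Gaussians come to being a fair
coin? The number of variables is unrestricted, and the concept may be tailored to $\eps$.
To our knowledge, the best published bound that covers all balanced concepts is
$\deg_\eps(f)=\Omega(1/\eps)$, which follows from \cite[Theorem~1.5]{DKPZ21} and Borell's
inequality~\cite{Bor85}. It leaves room for a high-dimensional concept whose exponent is
quadratically smaller than that of a halfspace. We show that there is no such concept,
and that even the leading constant cannot be beaten.

\subsection{Our Contributions}

\paragraph{Boolean-valued Concepts}
The {\em volume} of $f:\R^m\to\{\pm1\}$ is $\mu=\pr[f(\bx)=1]$, and $f$ is {\em balanced}
if $\mu=1/2$. We write $\bar\mu=\min\{\mu,1-\mu\}$. Let $I(\mu)=\phi(\Phi^{-1}(\mu))$ be
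the Gaussian isoperimetric profile, where $\phi$ and $\Phi$ are the standard Gaussian
density and distribution function. Our main result is the following.

\begin{theorem}[Isoperimetry for $L^1$ Approximation]\label{thm:main}
For every $\eta\in(0,1)$ there is a $c>0$ such that, for all $m,d\ge1$ and every
$f:\R^m\to\{\pm1\}$ of volume $\mu$,
\[
\err_d(f)\;\ge\;\Psi_d(\mu):=
\min\Big\{(1-\eta)\frac{\pi I(\mu)}{\sqrt{2d}},\;c\,\bar\mu\Big\}\;.
\]
A halfspace of fixed volume $\mu$ has $\err_d=(1+o(1))\,\pi I(\mu)/\sqrt{2d}$ as $d\to\infty$.
\end{theorem}

The second term is needed because a constant achieves error $2\bar\mu$. For fixed $\mu$,
Theorem~\ref{thm:main} says that the minimum of $\deg_\eps(f)$, over all dimensions and all
concepts of volume $\mu$, equals $(\pi^2I(\mu)^2/2+o(1))/\eps^2$. The optimality of
halfspaces can only be asymptotic: for infinitely many $d$ they are not exact minimizers
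(Appendix~\ref{app:exact}). Together with the lower bound of~\cite{DKPZ21}
(Fact~\ref{fact:sq}), the theorem immediately gives:

\begin{corollary}[Universal SQ Lower Bound]\label{cor:sq}
For every $a<1/2$ there is a $c>0$ such that the following holds. Let $m\le n^a$, let
$f:\R^m\to\{\pm1\}$ have volume $\mu$, and let $n^{-c}\le\eps\le c\bar\mu$. If
$\mathcal C$ contains $\bx\mapsto f(\mathbf P\bx)$ for every $\mathbf P\in\R^{m\times n}$
with orthonormal rows, then an SQ algorithm that learns $\mathcal C$ under $\cN_n$ to error
$\opt+\eps$ needs tolerance $n^{-\Omega(I(\mu)^2/\eps^2)}$ or $2^{n^{\Omega(1)}}$ queries.
\end{corollary}

\noindent{\bf\em Applications of Theorem~\ref{thm:main}.}
Since the theorem is uniform in $f$, it can be applied to random restrictions of a
concept, about which we know nothing except their volumes. Let
$\gns_\rho(f)=\pr[f(\bx)\ne f(\by)]$, where $\bx,\by$ are standard Gaussians with
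correlation $1-\rho$.

\begin{theorem}[Noise Sensitivity at Every Scale]\label{thm:gns}
Let $f:\R^m\to\{\pm1\}$, $d\ge1$ and $\eps\in(0,1/2]$ satisfy $\err_d(f)\le\eps$. Then, for
all $\rho\in(0,1]$,
\[
\gns_\rho(f)=O\Big(\eps\sqrt{d\sqrt\rho+\log\min\{2d,1/\eps\}}\Big)\;.
\]
Consequently, every $f$ has $\deg_\eps(f)=\Omega\big(\sqrt{\deg_{1/4}(f)}\,/\eps^2\big)$
for all $\eps$ below an absolute constant.
\end{theorem}

In~\cite[Theorem~1.5]{DKPZ21} it is shown that $\err_d(f)=\Omega(\gns_\rho(f)/\log d)$ at
the scale $\rho=(\log d/d)^2$. Theorem~\ref{thm:gns} improves the loss there to
$\sqrt{\log d}$, and it interpolates between that scale and the rate $1/\sqrt d$ at $\rho=1$.

Our second application is to the hypercube, where $\err_d$ is defined using the uniform
distribution. A concept there can be easier than majority, but only by being close to a junta.

\begin{theorem}[$L^1$ Junta Theorem]\label{thm:cube}
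Let $f:\{\pm1\}^n\to\{\pm1\}$ and $d\ge1$.
\begin{enumerate}
\item If $\err_d(f)\le\eps$ with $\eps\in(0,1)$, then $f$ agrees with a function of
$2^{O(d)}/\eps^4$ coordinates outside an $O(\eps\sqrt d)$ fraction of the inputs.
\item If $f$ is balanced and all its influences are at most $2^{-Cd}$, for a large absolute
constant $C$, then $\err_d(f)\ge(1-o(1))\sqrt{\pi/(4d)}$, where the $o(1)$ depends only on $d$.
\end{enumerate}
Majority attains the bound in the second part as $n\to\infty$. In particular, the factor
$\sqrt d$ in the first part is optimal.
\end{theorem}

\paragraph{Real-valued Concepts}
A single ReLU has $\deg_\eps=\Theta(1/\eps)$~\cite[Corollary~5.2]{DKPZ21}. We show that
almost none of this cost can be avoided by replacing its linear argument with an
arbitrary function.

\begin{theorem}[Universal Degree Lower Bound, Real-valued Case]\label{thm:real}
For all $\beta,K>0$ there is a $c>0$ such that the following holds. Let $f:\R^m\to\R$ satisfy
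$\|f\|_1\le1$, $\pr[f=0]\in[\beta,1-\beta]$, and $\pr[0<|f|\le u]\le Ku$ for all $u>0$.
Then $\err_d(f)\ge c/(d\log^6d)$ for all $d\ge2$.
\end{theorem}

The last hypothesis holds for $f=\max\{0,h\}$ whenever the random variable $h(\bx)$ has
density at most $K$. For instance, $h$ may be a network of any size and depth. For $f$
normalized to have $\E[f^2]=1$, \cite[Theorem~1.7]{DKPZ21} turns our bound into an SQ lower
bound of $n^{\tilde\Omega(1/\eps)}$ for agnostic regression. Table~\ref{tab} collects the
degree bounds.

\begin{table}[ht]
\centering
\def\arraystretch{1.2}
\begin{tabular}{lll}
\hline\hline
\textbf{Concepts} & Lower Bound for Every Member & Matched By\\
\hline\hline
Balanced, Gaussian & $(\pi/4-o(1))/\eps^2$ (Thm~\ref{thm:main}) & Halfspace\\
Balanced, low influences, hypercube & $(\pi/4-o(1))/\eps^2$ (Thm~\ref{thm:cube}) & Majority\\
Rectified, Gaussian & $\tilde\Omega(1/\eps)$ (Thm~\ref{thm:real}) & ReLU (up to logs)\\
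\hline
\end{tabular}
\caption{Lower bounds on $\deg_\eps$ that hold uniformly over the concept and the dimension.}
\label{tab}
\end{table}

\subsection{Overview of Techniques}

In one variable, a degree-$d$ polynomial times the Gaussian density has essentially no
frequencies above $\sqrt{2d}$. It therefore needs an interval of length about $1/\sqrt d$
to pass from $-1$ to $1$, and this is the source of the error for a halfspace. We would
like to restrict a general concept to curves on which the same reasoning applies. Lines
in a fixed direction do not suffice, since a high-dimensional concept may change sign on
very few of them. The random circles of~\cite{DKPZ21} see enough sign changes, but on a
circle a polynomial may have frequency $d$, which leads to the rate $1/d$. Nor can we
control all directions at once: the inequality $\|\nabla p\|_1=O(\sqrt d)\|p\|_1$ is
false in high dimensions~\cite{CCLZ26}, and the general bound of~\cite{EI20} has a factor $d$.

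We use lines whose direction depends on the starting point. Let $X$ be the endpoint of a
Brownian motion $B$. Every concept can be written as $f(X)=\sign(Z-\theta)$, where
$Z=\int_0^1\langle\bv_s,\mathrm dB_s\rangle$ for an adapted process with
$\int_0^1\|\bv_s\|^2\dd s=1$. We freeze the vector $V=\int_0^1\bv_s\dd s$ and consider the
straight line $X+tV$. On this line a polynomial keeps its degree. The lines need not
foliate the space, and $f$ need not be monotone on them. However, Girsanov's theorem
says that for {\em every} $t$ the point $X+tV$ is Gaussian after reweighting by
$e^{-tZ-t^2/2}$, exactly as for a fixed unit direction. This identity supplies the
Gaussian weight on each line. It also forces as many sign changes as a halfspace has.

It remains to find the price of one sign change. After rescaling, the weighted polynomial
is close to a function with frequencies in $[-1,1]$. A parity argument shows that such a
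function pays at least $\pi$ in $L^1$ to pass from $-1$ to $1$, however many times it
crosses zero on the way. In the real-valued case we use the same lines to find exits from
the set $\{f=0\}$, and Markov's inequality to show that an approximating polynomial cannot
exit abruptly.

\subsection{Comparison to Prior Work}

The closest work is~\cite{DKPZ21}. Besides its SQ lower bound, we use two of its ideas.
Lemma~\ref{lem:parity} adapts the parity argument in its Proposition~3.7, and the proof of
Theorem~\ref{thm:gns} starts from its restriction to circles, combined with the $L^1$
Bernstein inequality as in~\cite{EI20}. Later degree lower bounds concern particular
functions, such as intersections of halfspaces~\cite{HSSV22} and smoothed
thresholds~\cite{DK26}. Pesenti, Slot and Wiedmer~\cite{PSW26} bound the degree by
$\tilde O(\Gamma^2/\eps^2)$, where $\Gamma$ is the Gaussian surface area. As this is an
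upper bound, it does not let one deduce Theorem~\ref{thm:main} from the classical
isoperimetric inequality.

For the squared $L^2$ error, a universal lower bound of order $1/\sqrt d$ and a junta
theorem were proved by Kindler, Kirshner and O'Donnell~\cite{KKO18}, sharpening
Bourgain~\cite{Bou02}. Their arguments use the Hermite and Fourier spectra. They do not
apply to an $L^1$ approximator, whose $L^2$ norm may be exponential in $d$. We do follow
their route from Gaussian space to the hypercube, through the invariance
principle~\cite{MOO10}.

The first part of Proposition~\ref{prop:lines} is a reformulation of the time change in
Eldan's proof of Borell's inequality~\cite{Eld15}; see also~\cite{BM00}. Our contribution
at this step is to use the associated Girsanov shifts as lines on which to restrict a
polynomial. The passage from weighted polynomials to band-limited functions follows the
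idea of Ganzburg's limit theorems~\cite{Gan08}, and the constant $\pi$ for the sign
function itself is classical~\cite{Vaa85}.

\subsection{Preliminaries}

\paragraph{Notation}
All functions are Borel, and $\sign(0)=1$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer
to the Gaussian measure, or to the uniform measure on the hypercube. The spaces $L^1(\R)$
and $L^2(\R)$ refer to Lebesgue measure, and $\hat g(\xi)=\int g(s)e^{-i\xi s}\dd s$.
Given $d$ and $z\in\R$, we set
\[
\omega=\sqrt{2d}\,,\qquad
w_z(s)=\exp\Big(-\frac{sz}{\omega}-\frac{s^2}{2\omega^2}\Big)\,,\qquad
r(s)=\frac1{1+s^2}\;.
\]
The profile $I$ is concave and symmetric about $1/2$. If $\mu\le1/2$ and
$\theta=\Phi^{-1}(1-\mu)$, then $I(\mu)=\phi(\theta)=\Theta((1+\theta)\mu)$ and
$1+\theta=\Theta(\sqrt{\log(1/\mu)})$.

\paragraph{Statistical Queries}
An SQ algorithm chooses functions $q(\bx,y)\in[-1,1]$ and learns their expectations up to
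an additive tolerance.

\begin{fact}[{\cite[Theorem~1.4]{DKPZ21}}]\label{fact:sq}
Let $m\le n^a$ for a constant $a<1/2$, and let $\eps\ge n^{-c}$ for a small enough constant
$c>0$. Let $f:\R^m\to\{\pm1\}$ have $\err_{d-1}(f)\ge2\eps$, and let $\mathcal C$ be as in
Corollary~\ref{cor:sq}. Then SQ learning $\mathcal C$ under $\cN_n$ to error $\opt+\eps$
needs tolerance $n^{-\Omega(d)}$ or $2^{n^{\Omega(1)}}$ queries.
\end{fact}

\paragraph{Band-limited Functions}
Let $\cB_\sigma$ be the set of continuous $g:\R\to\R$ of polynomial growth whose
distributional Fourier transform is supported in $[-\sigma,\sigma]$. Fix a real Schwartz
function $\psi$ with $\hat\psi=1$ on $[-3,3]$. Every $g\in\cB_2$ satisfies $g=g*\psi$.
Since $|\psi|+|\psi'|=O(r^3)$ and $r(s-t)\le2r(t)/r(s)$, this gives
$|g(s)|+|g'(s)|\le O(r(s)^{-3})\int|g|r^3$. The Arzel\`a--Ascoli theorem now yields the
following fact, in which the convergence also holds in the sense of tempered distributions.

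\begin{fact}\label{fact:compact}
If $g_j\in\cB_{\sigma_j}$, $\sigma_j\to1$ and $\sup_j\int|g_j|r^3<\infty$, then a
subsequence of $(g_j)$ converges locally uniformly to a function in $\cB_1$.
\end{fact}

\section{Lower Bound for Boolean-Valued Concepts: Proof of Theorem~\ref{thm:main}}

The proof combines a random line on which $f$ often changes sign with a deterministic
bound on the cost of a sign change. We begin with the line.

\begin{proposition}[Adapted Lines]\label{prop:lines}
Let $f:\R^m\to\{\pm1\}$ have volume $\mu\in(0,1)$, and let $\theta=\Phi^{-1}(1-\mu)$. There
are jointly distributed $X,V\in\R^m$ and $Z\sim\cN_1$ such that:
\begin{enumerate}
\item $f(X)=\sign(Z-\theta)$ almost surely.
\item For every $t\in\R$ and every $\cN_m$-integrable $q$,
\begin{equation}\label{eq:girsanov}
\E\big[q(X+tV)\,e^{-tZ-t^2/2}\big]=\E_{\bx\sim\cN_m}[q(\bx)]\;.
\end{equation}
\item For every $t>0$,
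\begin{equation}\label{eq:cross}
\E\big[\one\{f(X)=-1,\ f(X+tV)=1\}\,e^{-tZ-t^2/2}\big]\ge\Phi(\theta+t)-\Phi(\theta)\;.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(B_s)_{0\le s\le1}$ be a standard Brownian motion in $\R^m$ with filtration
$(\mathcal F_s)$. Put $X=B_1$ and $M_s=\pr[f(X)=1\mid\mathcal F_s]$. For $s<1$, the
martingale $M_s$ is a smooth function of $(s,B_s)$ with values in $(0,1)$. Hence
$\mathrm dM_s=\langle\ba_s,\mathrm dB_s\rangle$ for an adapted process $\ba$ that is
continuous on $[0,1)$. Let $Y_s=\Phi^{-1}(M_s)$ and $\bb_s=\ba_s/\phi(Y_s)$. Then
$Y_0=-\theta$, and It\^o's formula gives
\[
\mathrm dY_s=\langle\bb_s,\mathrm dB_s\rangle+\tfrac12Y_s\|\bb_s\|^2\dd s\;.
\]
Define $R_s=\exp(-\frac12\int_0^s\|\bb_u\|^2\dd u)$ and $\bv_s=R_s\bb_s$. The drift of
$R_sY_s$ cancels, and $\mathrm d(R_s^2)=-\|\bv_s\|^2\dd s$. Therefore, for $s<1$,
\[
Z_s:=\int_0^s\langle\bv_u,\mathrm dB_u\rangle=R_sY_s+\theta\,,
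\qquad\int_0^s\|\bv_u\|^2\dd u=1-R_s^2\le1\;.
\]
The martingale $Z_s$ is bounded in mean square, so it has a finite limit $Z$ as $s\to1$,
almost surely. On the other hand $M_s\to\one\{f(X)=1\}$, so $Y_s\to f(X)\cdot\infty$.
This forces $R_s\to0$, that is, $\int_0^1\|\bv_u\|^2\dd u=1$. It also shows that
$f(X)(Z-\theta)\ge0$.

Let $V=\int_0^1\bv_u\dd u$. By Novikov's criterion and Girsanov's theorem,
$e^{-tZ-t^2/2}$ is the density of a probability measure under which
$B_s+t\int_0^s\bv_u\dd u$ is a standard Brownian motion. At $s=1$ this
is~\eqref{eq:girsanov}. Taking $q=1$ identifies the Laplace transform of $Z$, so
$Z\sim\cN_1$. In particular $Z\ne\theta$ almost surely, and the first part follows.

Under the same density, $Z$ is Gaussian with mean $-t$ and variance $1$. The first two
parts therefore give
\[
\E\big[(f(X+tV)-f(X))\,e^{-tZ-t^2/2}\big]=\big(1-2\Phi(\theta)\big)-\big(1-2\Phi(\theta+t)\big)\;.
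\]
This implies~\eqref{eq:cross}, because $f(X+tV)-f(X)$ is at most twice the indicator there.
\end{proof}

We parametrize the line by $s=\omega t$, so that the density in~\eqref{eq:girsanov} becomes
$w_Z(s)$. The next proposition charges nearly $\pi$ for a sign change. The small term
involving $\delta^4$ controls the polynomial where the weight is large. It is what makes
the final bound uniform in $\mu$.

\begin{proposition}[Cost of a Sign Change]\label{prop:local}
For every $\eta\in(0,1/4)$ there are $L>0$, $\delta_0\in(0,1)$ and a measure $\nu$ on $\R$
of total mass $(1+\eta)L$ with the following property. Let $0<\delta\le\delta_0$,
$\omega=\sqrt{2d}\ge1/\delta$ and $|z|\le\delta\omega$. Let $Q$ be a real polynomial of
degree at most $d$, and let $F:\R\to\{\pm1\}$ have $F(0)=-1$ and $F(L)=1$. Then
\begin{equation}\label{eq:local}
\int\big(|F-Q|+\delta^4\,\one\{F=1\}\big)\,w_z\dd\nu\;\ge\;(1-2\eta)\pi\;.
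\end{equation}
\end{proposition}

Proposition~\ref{prop:local} is proved in Section~\ref{ssec:local}. First we derive the
theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We fix $\eta\in(0,1/4)$ and prove the lower bound with $4\eta$ in place of $\eta$. After
negating $f$ if necessary, we may assume that $0<\mu\le1/2$, so that $\theta\ge0$. Take
$L,\nu$ from Proposition~\ref{prop:local} and put
\[
\delta=\sqrt{(1+\theta)/\omega}\;.
\]
Suppose first that $\delta$ is small enough in terms of $\eta$. Below, $o(\cdot)$ refers to
$\delta\to0$ with $\eta$ fixed. Note that $\omega\ge1/\delta^2$.

Let $p$ have degree at most $d$. With $X,V,Z$ from Proposition~\ref{prop:lines}, define
\[
F(s)=f(X+sV/\omega)\,,\qquad Q(s)=p(X+sV/\omega)\;.
\]
Then $Q$ is a random polynomial of degree at most $d$. Let $\cE$ be the event that
$F(0)=-1$, $F(L)=1$ and $|Z|\le\delta\omega$. We apply~\eqref{eq:cross} with $t=L/\omega$.
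As $(1+\theta)t=L\delta^2$, its right-hand side is at least
$t\phi(\theta+t)=(1-o(1))\,t\phi(\theta)$. Since
$(\delta\omega)^2\ge\max\{\omega,\theta^2/\delta^2\}$, large values of $|Z|$ contribute at most
\[
\E\big[\one\{|Z|>\delta\omega\}\,w_Z(L)\big]=\pr[|Z-t|>\delta\omega]
\le2e^{-(\delta\omega)^2/8}\le2e^{-\omega/16}e^{-\theta^2/(16\delta^2)}
=o(\phi(\theta)/\omega)
\]
to its left-hand side. On $\cE$ we have $w_Z(L)\le e^{\delta L}$. Hence
$\pr[\cE]\ge(1-o(1))L\phi(\theta)/\omega$.

Now consider the left-hand side of~\eqref{eq:local} with $z=Z$. It is nonnegative, and it
is at least $(1-2\eta)\pi$ on $\cE$. We compute its expectation by Tonelli's theorem,
applying~\eqref{eq:girsanov} for each fixed $s$. This gives
\[
(1+\eta)L\,\big(\|f-p\|_1+\delta^4\mu\big)\;\ge\;(1-2\eta)\pi\,\pr[\cE]\;.
\]
Finally, $\delta^4\mu=\delta^2(1+\theta)\mu/\omega=o(\phi(\theta)/\omega)$. We conclude that
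$\|f-p\|_1\ge(1-4\eta)\pi I(\mu)/\omega$.

Our assumption on $\delta$ holds for all $d\ge d_0:=\lceil C_\eta\log(1/\mu)\rceil$, with a
suitable constant $C_\eta$. For $d<d_0$ we have
$\err_d(f)\ge\err_{d_0}(f)\ge(1-4\eta)\pi I(\mu)/\sqrt{2d_0}\ge c\mu$. This proves the lower
bound. The upper bound for halfspaces is in Appendix~\ref{app:upper}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}\label{ssec:local}

We first treat band-limited functions on the whole line, then localize to a window, and
finally pass to polynomials.

\begin{lemma}\label{lem:parity}
Let $0<\sigma\le2$, and let $g\in\cB_\sigma$ satisfy $g-\sign\in L^1(\R)$. Then
$\int\big||g|-1\big|\ge\pi/\sigma$.
\end{lemma}

\begin{proof}
Write $\sign(g)-g=h_0+h_1$, where $h_0=\sign-g$ and $h_1=\sign(g)-\sign$. The derivative
$g'=(\sign-h_0)*\psi'$ is bounded, so the integrable function $h_0$ tends to zero at
$\pm\infty$. Thus $h_1$ has compact support. Its values lie in $\{0,\pm2\}$.

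Fix $0<a<\pi/\sigma$. For $h\in L^1(\R)$ let $Sh(t)=\sum_{k\in\Z}(-1)^kh(t+ka)$. This
function is locally integrable and has period $2a$. Its $j$-th Fourier coefficient is $0$
for even $j$ and $\hat h(\pi j/a)/a$ for odd $j$. Since $g\in\cB_\sigma$, we have
$\hat h_0(\xi)=2/(i\xi)$ for $|\xi|>\sigma$. So the odd coefficients of $Sh_0$ are
$2/(i\pi j)$, which means that $Sh_0(t)=\sign(\sin(\pi t/a))$ almost everywhere. The values
of $Sh_1$ are even integers. Therefore $S(h_0+h_1)$ is almost everywhere an odd integer, and
\[
\int\big||g|-1\big|=\int|h_0+h_1|\ge\int_0^a|S(h_0+h_1)|\ge a\;.
\]
Letting $a\to\pi/\sigma$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:window}
For every $\eta\in(0,1)$ there is an $A\ge1$ such that, for all $L>0$ and all $g\in\cB_1$
with $g(0)\le0\le g(L)$,
\[
\int\big||g(s)|-1\big|\,\big(\one_{[0,L]}(s)+Ar(s)+Ar(s-L)\big)\dd s\ge(1-\eta)\pi\;.
\]
\end{lemma}

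\begin{proof}
We claim that for each $\tau>0$ there is an $A\ge1$ such that every $g\in\cB_1$ with
$g(0)\le0$ and $\int\big||g|-1\big|r\le\pi/A$ has $\int|g+1|r\le\tau$. Otherwise, there are
counterexamples $g_j$ with $\int\big||g_j|-1\big|r\to0$. By Fact~\ref{fact:compact} we may
assume that they converge locally uniformly. The limit is continuous, has modulus $1$, and
is nonpositive at $0$, so it is the constant $-1$. Since
$|g_j+1|\le\big||g_j|-1\big|+2\cdot\one\{g_j>0\}$, dominated convergence gives
$\int|g_j+1|r\to0$, a contradiction.

We may assume that the integral in the lemma is at most $\pi$. Applying the claim to $g$ and
to $s\mapsto-g(L+s)$, we get
\[
\int|1+g(s)|\,r(s)\dd s\le\tau\,,\qquad\int|1-g(s)|\,r(s-L)\dd s\le\tau\;.
\]
Let $\one_-,\one_0,\one_+$ be the indicators of $(-\infty,0)$, $[0,L]$ and $(L,\infty)$.
Fix a real Schwartz kernel of integral $1$ with Fourier support in $[-\eta/2,\eta/2]$, and
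let $\chi_-,\chi_0,\chi_+$ be the convolutions of the three indicators with it. These sum
to $1$. Moreover $|\chi_--\one_-|\le C_\eta r$ and $|\chi_+-\one_+|\le C_\eta r(\cdot-L)$,
where $C_\eta$ depends only on the kernel. Put
\[
G=-\chi_-+\chi_0g+\chi_+\,,\qquad G_0=-\one_-+\one_0g+\one_+\;.
\]
Then $G\in\cB_{1+\eta/2}$ and $G-G_0=-(\chi_--\one_-)(1+g)+(\chi_+-\one_+)(1-g)$. Hence
$\int|G-G_0|\le2C_\eta\tau$, and in particular $G-\sign\in L^1(\R)$. By Lemma~\ref{lem:parity},
\[
(1-\eta/2)\pi\le\int\big||G|-1\big|\le\int_0^L\big||g|-1\big|+2C_\eta\tau\;.
\]
It suffices to take $\tau=\eta\pi/(4C_\eta)$.
\end{proof}

The next lemma makes precise that weighted polynomials are nearly band-limited.

\begin{lemma}\label{lem:band}
Let $d\ge2$ and $|z|\le\omega$. Let $U=Qw_z$ for a real polynomial $Q$ of degree at most $d$,
and let $W=\int|U|r^3$. Then:
\begin{enumerate}
\item[(a)] $\sup|U^{(k)}|\le2^kd^{O(1)}W$ for $0\le k\le d$.
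\item[(b)] There is a $G\in\cB_\sigma$, with $\sigma=1+O(d^{-1/4})$, such that
$\sup|U-G|\le d^{O(1)}e^{-\sqrt d/2}W$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $\|\cdot\|$ is the norm of $L^2(\R)$. Let $\cH_d$ be the space of functions
$q(y)e^{-y^2/2}$ with $\deg q\le d$. It is spanned by the orthonormal Hermite functions
$\varphi_0,\dots,\varphi_d$, for which $y\varphi_j$ and $\varphi_j'$ equal
$\sqrt{j/2}\,\varphi_{j-1}\pm\sqrt{(j+1)/2}\,\varphi_{j+1}$. So multiplication by $y$ and
differentiation map $\cH_d$ to $\cH_{d+1}$ with norm at most $\sqrt{2d+2}$. We also use the
inequality $\sup|u|^2\le\|u\|\,\|u'\|$.

Substitute $y=z+s/\omega$. Then $w_z(s)=e^{z^2/2}e^{-y^2/2}$, so $U(s)=u(y)$ for some
$u\in\cH_d$. Since $1+s^2\le O(d^2)(1+y^2)$, we have $\int|u|r^3\le d^{O(1)}W$. The bounds
above give $\sup_y|(1+y^2)^3u(y)|\le d^{O(1)}\|u\|$. The product of these two quantities is
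at least $\|u\|^2$, so $\|u\|\le d^{O(1)}W$. Consequently,
\[
\|u^{(k)}\|\le(2d+2k)^{k/2}\,d^{O(1)}W\qquad\text{for all }k\ge0\;.
\]
As $U^{(k)}(s)=\omega^{-k}u^{(k)}(y)$, part (a) follows.

For (b), take $k=\lceil d^{3/4}\rceil$ and $\Lambda=(1+d^{-1/4})\sqrt{2d+2k}$. By the
Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\int_{|\xi|>\Lambda}|\hat u(\xi)|\dd\xi\le O(\Lambda^{1/2-k})\,\|u^{(k)}\|
\le d^{O(1)}(1+d^{-1/4})^{-k}W\le d^{O(1)}e^{-\sqrt d/2}W\;.
\]
Remove the frequencies $|\xi|>\Lambda$ from $u$ and return to the variable $s$. The result
is the required $G$, with $\sigma=\Lambda/\omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Take $A$ from Lemma~\ref{lem:window} and set $L=(2\pi A+8)/\eta$. Let $\nu$ have density
$\one_{[0,L]}(s)+Ar(s)+Ar(s-L)$, together with atoms of mass $4$ at $0$ and at $L$. Its
total mass is $L+2\pi A+8=(1+\eta)L$.

Suppose that no $\delta_0$ works. Then~\eqref{eq:local} fails along a sequence
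$(\delta_j,d_j,z_j,Q_j,F_j)$ with $\delta_j\to0$, and hence $d_j\to\infty$. The
corresponding weights $w_j$ tend to $1$ locally uniformly and satisfy
$w_j(s)\le e^{\delta_j|s|}$. Put $U_j=(Q_j+1)w_j$, so that
$|U_j|\le|F_j-Q_j|w_j+2\cdot\one\{F_j=1\}w_j$. For $|s|\le1/\delta_j$ we have $w_j(s)\le e$,
and for the remaining $s$ we have $r(s)^3\le\delta_j^4r(s)$. Since the density of $\nu$ is
at least $r$,
\[
\int|U_j|r^3\le\int|F_j-Q_j|w_j\dd\nu+2e\int r^3+2\delta_j^4\int\one\{F_j=1\}w_j\dd\nu=O(1)\;.
\]
By Lemma~\ref{lem:band}(b) and Fact~\ref{fact:compact}, a subsequence of $(U_j)$ converges
locally uniformly to a function in $\cB_1$. Along it, $Q_j=U_j/w_j-1$ converges locally
uniformly to some $g\in\cB_1$.

If $g(0)>0$ or $g(L)<0$, then one of the atoms alone contributes more than $\pi$
to~\eqref{eq:local} for large $j$. So $g(0)\le0\le g(L)$. On the other hand,
$\big||Q_j|-1\big|\le|F_j-Q_j|$, and Fatou's lemma gives
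$\int\big||g|-1\big|\dd\nu\le(1-2\eta)\pi$. This contradicts Lemma~\ref{lem:window}.
\end{proof}

\section{Applications for Boolean-Valued Concepts}

By concavity, $I(\mu)\ge2\phi(0)\bar\mu$. With $\eta=1/2$, Theorem~\ref{thm:main}
therefore gives, for all $d\ge1$,
\begin{equation}\label{eq:crude}
\err_d(f)\ge\Psi_d(\mu)=\Omega(\bar\mu/\sqrt d)\;.
\end{equation}

\subsection{Gaussian Noise Sensitivity: Proof of Theorem~\ref{thm:gns}}

We show that fixing all but a $\rho$ fraction of the variance reduces the degree to about
$d\sqrt\rho$, and then apply~\eqref{eq:crude} to each restriction.

\begin{proof}[Proof of Theorem~\ref{thm:gns}]
Let $p$ attain $\err_d(f)$, and let $b\in\{\pm1\}$ be the more likely value of $f$. Then
$\|f-p\|_1\le\|f-b\|_1=2\bar\mu$, so $\|p-b\|_1\le4\bar\mu$. For independent
$\by,\bz\sim\cN_m$, let
\[
P(\alpha)=p(\by\cos\alpha+\bz\sin\alpha)\;.
\]
This is a trigonometric polynomial of degree at most $d$, and it is a stationary process in
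$\alpha$. The $L^1$ Bernstein inequality gives
$\int_0^{2\pi}|P^{(k)}|\le d^k\int_0^{2\pi}|P-b|$ for $k\ge1$. Taking expectations, we get
$\E[|P^{(k)}(\alpha)|]\le4\bar\mu d^k$ for every $\alpha$.

Let $a=\arcsin\sqrt\rho=O(\sqrt\rho)$ and $k=\lceil e^2da+\log\min\{2d,1/\eps\}\rceil$.
Define $T(\by,\bz)=\sum_{j<k}P^{(j)}(0)a^j/j!$. Each coordinate of $\bz$ enters $P$ with a
factor $\sin\alpha$, so $T$ has degree less than $k$ in $\bz$. By the integral form of
Taylor's remainder,
\[
\E[|P(a)-T|]\le4\bar\mu\,\frac{(da)^k}{k!}\le4\bar\mu e^{-k}
\le4\bar\mu\max\Big\{\eps,\frac1{2d}\Big\}=O(\eps)\;,
\]
where the last step uses $\bar\mu=O(\eps\sqrt d)$ from~\eqref{eq:crude}.

Let $f_\by(\bz)=f(\by\cos a+\bz\sin a)$, and let $\mu_\by$ be its volume. We have shown that
$\E_\by[\err_k(f_\by)]=O(\eps)$, so~\eqref{eq:crude} gives
$\E_\by[\bar\mu_\by]=O(\eps\sqrt k)$. Two independent choices of $\bz$ with the same $\by$
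produce Gaussians with correlation $\cos^2a=1-\rho$. Hence
$\gns_\rho(f)=2\E_\by[\mu_\by(1-\mu_\by)]=O(\eps\sqrt k)$, which is the first statement.

For the second, we use the bound $\err_{D-1}(f)\le2\gns_\rho(f)+(1-\rho)^D$, valid for all
$D\ge1$ and $\rho\in[0,1]$ \cite[Proposition~1.2]{PSW26}. Take $D=\deg_{1/4}(f)$, which we
may assume is positive, and $\rho=\min\{1,3/D\}$. Then
$\gns_\rho(f)\ge(1/4-e^{-3})/2>1/10$. With $d=\deg_\eps(f)$, the first statement gives
$d/\sqrt D+\log(1/\eps)=\Omega(1/\eps^2)$. For small $\eps$ this means
$d=\Omega(\sqrt D/\eps^2)$.
\end{proof}

\subsection{The Hypercube: Proof of Theorem~\ref{thm:cube}}

For a multilinear polynomial $q$, let $\Inf_i(q)=\|\partial_iq\|_2^2$. If $q$ has degree at
most $d$, then $\sum_i\Inf_i(q)\le d\|q\|_2^2$, $\|q\|_2\le e^d\|q\|_1$ and
$\E[q^4]\le9^d\|q\|_2^4$ \cite[Chapter~9]{OD14}. The invariance principle
(\cite{MOO10}; see \cite[Section~11.6]{OD14}) says that replacing uniform bits by Gaussians
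changes $\E[\zeta(q)]$ by at most $\sup|\zeta^{(4)}|\cdot9^d\sum_i\Inf_i(q)^2$. A
$1$-Lipschitz function is within $\gamma$ of a function with fourth derivative
$O(\gamma^{-3})$. Optimizing over $\gamma$, we see that for $1$-Lipschitz $\zeta$ the change
is at most
\[
\Delta(q):=C_0\Big(9^d\sum\nolimits_i\Inf_i(q)^2\Big)^{1/4}
\]
for an absolute constant $C_0$. Both parts of the theorem follow from one inequality.

\begin{proposition}\label{prop:cube}
Let $\Psi_d$ be as in Theorem~\ref{thm:main}, with $c$ decreased so that $c\le\eta$. For
every $f:\{\pm1\}^n\to\{\pm1\}$, $d\ge1$ and $\tau\in(0,1)$, there is a set $J$ of at most
$2^{O(d)}/\tau^4$ coordinates such that $\mu_J=\pr[f=1\mid\bx_J]$ satisfies
$\E[\Psi_d(\mu_J)]\le(1+\eta)(\err_d(f)+\tau)$.
\end{proposition}

\begin{proof}
Let the multilinear polynomial $p$ attain $\err_d(f)$. Then $\|p\|_1\le2$, so
$\sum_i\Inf_i(p)\le2^{O(d)}$. Let $J=\{i:\Inf_i(p)>\alpha\}$, so that
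$|J|\le2^{O(d)}/\alpha$. Let $q$ be the restriction of $p$ obtained by fixing $\bx_J$ at
random. By Jensen's inequality,
\[
\E_{\bx_J}\Big[\sum_{i\notin J}\Inf_i(q)^2\Big]\le\sum_{i\notin J}\E[(\partial_ip)^4]
\le9^d\sum_{i\notin J}\Inf_i(p)^2\le2^{O(d)}\alpha\;.
\]
Thus some $\alpha=2^{-O(d)}\tau^4$ ensures that $\E[\Delta(q)]\le\tau$.

Fix $\bx_J$, and put $\kappa=\E[|f-p|\mid\bx_J]+\Delta(q)$. Let $\by$ be a standard Gaussian
input for $q$, and let $\mu'=\pr[q(\by)\ge0]$. Invariance for $\zeta(t)=\big||t|-1\big|$
gives $\E[|\sign(q(\by))-q(\by)|]\le\kappa$. By Theorem~\ref{thm:main},
$\Psi_d(\mu')\le\kappa$.

Next, let $\zeta$ be the projection of $\R$ onto $[-1,1]$. Then $|f-\zeta(q)|\le|f-q|$ and
$|\sign(q)-\zeta(q)|\le|\sign(q)-q|$. So invariance gives
$|(2\mu_J-1)-(2\mu'-1)|\le2\kappa$. The function $\Psi_d$ is concave with
$0\le\Psi_d(\mu)\le c\bar\mu$, hence it is $c$-Lipschitz. Therefore
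$\Psi_d(\mu_J)\le(1+c)\kappa$. Averaging over $\bx_J$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
For the first part, take $\eta=1/2$ and $\tau=\eps$. The best function of $\bx_J$ disagrees
with $f$ with probability $\E[\bar\mu_J]$. By~\eqref{eq:crude} and
Proposition~\ref{prop:cube}, this is $O(\eps\sqrt d)$.

For the second part, take any $\eta$ and $\tau=2^{-d}$. For large $C$, the Poincar\'e
inequality gives $\E[|2\mu_J-1|]\le(\sum_{i\in J}\Inf_i(f))^{1/2}\le2^{-d}$. Hence
$\err_d(f)\ge\Psi_d(1/2)/(1+\eta)-2^{1-d}$. For large $d$ we have
$\Psi_d(1/2)=(1-\eta)\sqrt{\pi/(4d)}$, and $\eta$ was arbitrary.

For majority, evaluate the best Gaussian approximator of $\sign$ at $\sum_ix_i/\sqrt n$. This
sum converges to $\cN_1$ and has bounded moments of every order, so the error tends to
$\err_d(\sign)=(1+o(1))\sqrt{\pi/(4d)}$ as $n\to\infty$. Meanwhile, the distance from
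majority to any function of boundedly many coordinates tends to $1/2$.
\end{proof}

\section{Lower Bound for Real-Valued Concepts: Proof of Theorem~\ref{thm:real}}

We follow the adapted lines as they leave the set $\{f=0\}$. Along such a line an
approximating polynomial must spend some time at small nonzero values, which $f$ rarely takes.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Implied constants in this proof may depend on $\beta$ and $K$. Since $\err_d$ is
nonincreasing in $d$, we may assume that $d$ is large. Let $N=\lceil\log d\rceil$ and
$u=c_1/(\omega N^3)$, where $c_1>0$ is a small constant chosen at the end. Suppose that
some $p$ of degree at most $d$ has $\|f-p\|_1\le u^2$. It suffices to reach a contradiction.

Apply Proposition~\ref{prop:lines} to the concept that equals $1$ exactly where $f\ne0$. Let
$F(s)=f(X+sV/\omega)$, $Q(s)=p(X+sV/\omega)$ and $U=Qw_Z$. Call $s$ {\em bad} if
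$|F(s)-Q(s)|>u$ or $0<|F(s)|\le20u$. By~\eqref{eq:girsanov} and our assumptions,
\begin{equation}\label{eq:bad}
\E\big[\one\{s\text{ is bad}\}\,w_Z(s)\big]\le(20K+1)u\qquad\text{for every }s\;.
\end{equation}
If $|Z|\le\omega/2$, then $1/2\le w_Z\le2$ on $[0,1]$. In that case, at every $s\in[0,1]$
that is not bad,
\begin{equation}\label{eq:gap}
|U(s)|\le2u\ \text{ if }F(s)=0\,,\qquad|U(s)|>9u\ \text{ if }F(s)\ne0\;.
\end{equation}

Let $\cE$ be the event that $F(0)=0$, $F(1)\ne0$, $|Z|\le\omega/2$, neither $0$ nor $1$ is
bad, and $\int|U|r^3\le d$. We apply~\eqref{eq:cross} with $t=1/\omega$. The values
$|Z|>\omega/2$ contribute only $e^{-\Omega(d)}$, so the first three conditions hold together
with probability $\Omega(1/\omega)$. By~\eqref{eq:bad}, the fourth removes probability $O(u)$.
The fifth removes probability $O(1/d)$, because $\E[|U(s)|]=\|p\|_1\le2$ for every $s$.
Hence $\pr[\cE]=\Omega(1/\omega)$.

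Suppose that $\cE$ occurs. By~\eqref{eq:gap}, there is a first point $s_0\in(0,1)$ with
$|U(s_0)|=9u$. Lemma~\ref{lem:band}(a) and the bound $u\ge1/d$ give
$s_0\ge7u/\sup|U'|\ge2d^{-C}$ for an absolute constant $C$. Let $T$ be the Taylor
polynomial of $U$ at $0$ of degree $N-1$. The same lemma gives
$|U-T|\le2^Nd^{O(1)}/N!\le u$ on $[0,1]$, since $N!$ grows faster than any power of $d$.
Thus $|T|\le10u$ on $[0,s_0]$, and Markov's inequality for polynomials gives
$|T'|\le20N^2u/s_0$ there. As $|T(s_0)|\ge8u$, we obtain
\[
3u\le|U(s)|\le9u\qquad\text{for }\Big(1-\frac1{5N^2}\Big)s_0\le s\le s_0\;.
\]
By~\eqref{eq:gap}, all these points are bad. They lie in $[d^{-C},1]$ and have mass at least
$1/(5N^2)$ under the measure $\mathrm ds/s$. Integrating~\eqref{eq:bad} against this measure
yields
\[
\frac{\pr[\cE]}{10N^2}\le\E\Big[\int_{d^{-C}}^1\one\{s\text{ is bad}\}\,w_Z(s)\,\frac{\mathrm ds}s\Big]
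\le(20K+1)\,u\,CN\;.
\]
The left-hand side is $\Omega(1/(\omega N^2))$ and the right-hand side is
$O(c_1/(\omega N^2))$. For small $c_1$ this is a contradiction.
\end{proof}

\appendix

\section{Omitted Proofs for Halfspaces}

\subsection{The Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

For $\theta=0$ the bound follows from the limit theorems of~\cite{Gan08}. We give a direct
proof for $f(x)=\sign(x-\theta)$ with any fixed $\theta$.

There is a $g_*\in\cB_1$ with $\int|\sign-g_*|=\pi$ (see~\cite{Vaa85}, after rescaling). It
is bounded, because $g_*=g_**\psi$. Fix $\eta\in(0,1)$, let $\lambda=(1-\eta)\omega$, and put
\[
g(x)=g_*(\lambda(x-\theta))\cdot\frac{\sin(x/d)}{x/d}\;.
\]
By dominated convergence, the first factor is at distance $(\pi\phi(\theta)+o(1))/\lambda$
from $f$ in $\|\cdot\|_1$. The second factor changes this by $O(d^{-2})$. Moreover, $g$ has
norm $O(\sqrt d)$ in $L^2(\R)$ and Fourier support in $[-\lambda-1,\lambda+1]$. Hence
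$\int|\hat g|\le d^{O(1)}$.

The generating function of the Hermite functions $\varphi_j$ reads
\[
e^{i\xi x}e^{-x^2/2}=\pi^{1/4}\sum_{j\ge0}e^{-\xi^2/4}\frac{(i\xi/\sqrt2)^j}{\sqrt{j!}}\,\varphi_j(x)\;.
\]
The squared moduli of the coefficients in the sum are Poisson probabilities with mean
$\xi^2/2$. For large $d$, this mean is at most $(1-\eta)d$ on the support of $\hat g$. Also
$\int|\varphi_j|=O(\sqrt{j+1})$, by the Cauchy--Schwarz inequality with weight $1+x^2$. So
truncating the series at $j=d$ gives polynomials $p_\xi$ of degree at most $d$ with
$\|e^{i\xi x}-p_\xi\|_1\le e^{-\Omega_\eta(d)}$. The real part of
$\frac1{2\pi}\int\hat g(\xi)p_\xi\dd\xi$ is then within $e^{-\Omega_\eta(d)}$ of $g$.
Therefore $\limsup_{d\to\infty}\omega\cdot\err_d(f)\le\pi\phi(\theta)/(1-\eta)$, and we let
$\eta\to0$.

\subsection{Halfspaces Are Not Exact Minimizers}\label{app:exact}

We show that for every $d\equiv3\pmod4$ some balanced concept has smaller error than
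$\sign$. A related example for the $L^2$ error at $d=3$ appears in~\cite[Section~5]{MOO10}.

Let $p$ be a best approximator of $\sign$ of degree at most $d$. By symmetrization, we may
take $p$ odd. Then $p\ne\sign$ almost everywhere, so optimality implies that
$\sign(\sign-p)$ is orthogonal to every polynomial of degree at most $d$. Let
$x_1,\dots,x_j$ be the points of $(0,\infty)$ at which $1-p$ changes sign. Testing against
$x\prod_i(x^2-x_i^2)$ shows that $j\ge(d+1)/2$. Descartes' rule of signs gives
$j\le(d+1)/2$. Thus $j$ is positive and even. Since $1-p(0)>0$, it follows that
$p(x)\to-\infty$ as $x\to\infty$. The balanced concept $\sign(p)$ therefore differs from
$\sign$ on a set of positive measure, and $\|\sign(p)-p\|_1<\|\sign-p\|_1=\err_d(\sign)$.

\end{document}
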